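\documentclass[reqno,10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\law}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\title[Domains of attraction in mildly-explosive autoregression]
{Exact domains of attraction for least squares in mildly-explosive autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We determine for which noise distributions the least squares estimator in a mildly-explosive autoregression has a limit law. The noise is i.i.d., non-degenerate and has a finite moment of some positive order. The roots are of the form $1+\gamma/k_n$, where $k_n$ grows regularly, for instance $k_n=n^a$ with $0<a<1$. In the first order model we prove, without any symmetry assumption, that the estimator with its usual normalization converges in distribution if and only if the uncentered partial sums of the noise, suitably scaled, converge in distribution to a non-zero limit. The limit of the estimator is standard Cauchy if and only if the noise has mean zero and belongs to the domain of attraction of the normal law. The same condition is necessary and sufficient for a Cauchy limit when the errors are themselves a mildly-explosive AR(1) process and the two roots are positive with different constants $\gamma$. In that model we also find all continuous limit laws when the noise is symmetric.
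\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\noindent Autoregressions with a root slightly above one are a standard tool for the study of episodes of explosive growth. Their appeal for inference rests on an invariance principle: the least squares estimator has a Cauchy limit which does not depend on the distribution of the noise. In this paper we find the exact range of this principle, and we find what can replace it outside that range. We consider the model
\begin{equation}\label{model}
\begin{cases}
X_{j,n}=\theta_nX_{j-1,n}+\varepsilon_{j,n}\\
\varepsilon_{j,n}=\rho_n\varepsilon_{j-1,n}+V_j
\end{cases},\qquad j=1,\dots,n,
\end{equation}
where $X_{0,n}=\varepsilon_{0,n}=0$ and $(V_j)_{j\ge1}$ are independent copies of a random variable $V$. The least squares estimator of $\theta_n$ is
\begin{equation}
\hat\theta_n=\frac{\sum_{j=1}^nX_{j,n}X_{j-1,n}}{\sum_{j=1}^nX_{j-1,n}^2}.
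\end{equation}

\vskip5pt

Let first $\rho_n\equiv0$. For a fixed root $\theta>1$, White \cite{White} obtained the Cauchy limit under Gaussian noise. Anderson \cite{Anderson} showed that in general the limit is a ratio of two independent random series, whose law depends on that of $V$. Phillips \& Magdalinos \cite{PM} discovered that this dependence disappears when $\theta_n=1+\gamma/k_n$ with $k_n\to\infty$ and $k_n=o(n)$: the limit is Cauchy for every centered noise with finite variance. Aue \& Horv\'ath \cite{AH} treated noise attracted to a stable law, and obtained a ratio of two independent stable variables.

\vskip5pt

The Cauchy limit survives for weakly and strongly dependent errors, see Phillips \& Magdalinos \cite{PM2} and Magdalinos \cite{Mag}. Jiang, Yu \& Yang \cite{JYY} took this as far as errors which are mildly explosive themselves, that is $\rho_n=1+\gamma_2/k_n$. For centered noise with finite variance they found a Cauchy limit again, now a non-centered one. Further work on explosive and mildly-explosive models allows an intercept and infinite variance \cite{LL}, nearly nonstationary volatility \cite{SW}, or dependent innovations \cite{Blum}.

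\vskip5pt

All these results give sufficient conditions. They leave two questions open. Which noise distributions lead to the Cauchy law? Can there be limit laws other than the known ones? For the Student statistic the corresponding questions were raised by Logan, Mallows, Rice \& Shepp \cite{LMRS}. The first was settled by Gin\'e, G\"otze \& Mason \cite{GGM} and the second by Chistyakov \& G\"otze \cite{CG}. For randomly weighted means with nonnegative weights, see Breiman \cite{Breiman} and Kevei \& Mason \cite{KM}. In those problems the denominator is positive. In ours both the numerator and the denominator change sign, and the law of such a ratio says little about its terms. For example, Laha \cite{Laha} found non-normal independent and identically distributed variables whose ratio is exactly standard Cauchy. To our knowledge, no converse theorem was available for mildly-explosive autoregression.

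\vskip5pt

We work with i.i.d. noise having a finite moment of some positive order, and with regularly growing sequences $(k_n)$ such as $n^a$. In this setting we answer both questions for the first order model. The estimator has a limit law precisely when the uncentered partial sums of the noise have a non-zero one, and the Cauchy law occurs precisely under the condition of the central limit theorem. For the model of \cite{JYY} with two different positive roots, we answer the first question for arbitrary noise, and we find all continuous limits for symmetric noise. The main step is a set of rigidity results: a L\'evy process for which the relevant ratio has the same law on all time scales must be strictly stable.

\vskip5pt

The paper is organized as follows. Section \ref{sec2} contains the main results and some discussion, and Section \ref{sec3} gives examples. In Section \ref{sec4} we state the auxiliary results and derive the theorems from them. The auxiliary results are proved in Section \ref{sec5}.

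\section{Results and discussions}\label{sec2}

\subsection{Main results}
We assume throughout:
\begin{itemize}
\item[(C1)] $V$ is not constant, and $E|V|^p<\infty$ for some $p>0$;
\item[(C2)] $k_n\to\infty$, $k_{n+1}/k_n\to1$ and $k_n\log n=o(n)$.
\end{itemize}
Condition (C2) holds for $k_n=n^a$, $0<a<1$. Let $\theta_n=1+\gamma_1/k_n$ with $\gamma_1>0$. We study two cases of (\ref{model}).

\vskip3pt
\noindent{\it Model I.} Here $\rho_n\equiv0$, and
\[
T_n=\frac{\theta_n^n}{\theta_n^2-1}(\hat\theta_n-\theta_n).
\]

\noindent{\it Model II.} Here $\rho_n=1+\gamma_2/k_n$ with $0<\gamma_2<\gamma_1$, and
\[
T_n=\frac{\theta_n\rho_n-1}{(\theta_n-\rho_n)(\theta_n^2-1)}
\Big(\frac{\theta_n}{\rho_n}\Big)^{n+1}(\hat\theta_n-\theta_n).
\]
The observations are unchanged when $\theta_n$ and $\rho_n$ are interchanged. Hence the case $\gamma_2>\gamma_1$ is covered as well, after centering at the larger root.

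\vskip5pt

We say that $V$ is {\it strictly attracted} to $S$ if $P(S\ne0)>0$ and
\[
(V_1+\dots+V_m)/c_m\law S\qquad\text{for some constants }c_m>0.
\]
No centering is allowed. It is classical \cite[Chapter XVII]{Feller} that $S$ is then strictly stable. That is, $Ee^{iuS}=e^{-\psi(u)}$ with
\begin{equation}\label{stable}
\psi(u)=c\,e^{-i\alpha\kappa}u^\alpha\quad(u>0),\qquad c>0,\quad 0<\alpha\le2,\quad
\kappa=\pi\big(P(S>0)-\tfrac12\big).
\end{equation}
Non-zero constants are included, with $\alpha=1$ and $|\kappa|=\pi/2$. Strict attraction to a normal law is equivalent to
\begin{equation}\label{DAN}
EV=0\quad\text{and}\quad x\mapsto E\big(V^2I_{\{|V|\le x\}}\big)\ \text{ is slowly varying at }\infty.
\end{equation}

\begin{thm}\label{thm1}
For Model I under (C1) and (C2), the following hold.
\vskip3pt
\noindent(1) $T_n$ converges in distribution if and only if $V$ is strictly attracted to some $S$. The limit is then $S'/S$, where $S'$ is an independent copy of $S$.
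\vskip3pt
\noindent(2) $T_n$ converges to the standard Cauchy law if and only if (\ref{DAN}) holds.
\end{thm}

\begin{rmk}
The possible limits $R=S'/S$ form a two-parameter family. They satisfy
\begin{equation}\label{family}
P(R>0)=\frac12+\frac{2\kappa^2}{\pi^2},\qquad
E|R|^{i\tau}=\frac{\cosh^2(\kappa\tau)}{\cosh^2(\pi\tau/2)}\cdot
\frac{\sinh(\pi\tau)}{\alpha\sinh(\pi\tau/\alpha)},\quad\tau\in\mathbb R.
\end{equation}
Thus the limit law of the estimator determines $|\kappa|$ and $\alpha$, and hence determines $S$ up to a non-zero factor.
\end{rmk}

For Model II the Cauchy law turns out to be the only smooth limit.

\begin{thm}\label{thm2}
For Model II under (C1) and (C2), the following are equivalent:
\vskip3pt
\noindent(1) $T_n$ converges to some Cauchy law;
\vskip3pt
\noindent(2) $T_n$ converges to a continuous law which has a density of class $C^3$ in a neighborhood of the point $1$;
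\vskip3pt
\noindent(3) condition (\ref{DAN}) holds.
\vskip3pt
\noindent In this case the limit is the Cauchy law with center $\frac{2\gamma_1}{\gamma_1+\gamma_2}$ and scale $\frac{\gamma_1-\gamma_2}{\gamma_1+\gamma_2}\sqrt{\gamma_1/\gamma_2}$.
\end{thm}

\begin{thm}\label{thm3}
For Model II under (C1) and (C2), the following hold.
\vskip3pt
\noindent(1) If $V$ is strictly attracted to a non-constant $S$, and $L$ is the L\'evy process with $L_1$ distributed as $S$, then
\[
T_n\law\frac{\int_0^\infty e^{-\gamma_2s}\,dL_s}{\int_0^\infty e^{-\gamma_1s}\,dL_s},
\]
and this law is continuous.
\vskip3pt
\noindent(2) Conversely, if $V$ is symmetric and $T_n$ converges to a continuous law, then $V$ is strictly attracted to a symmetric stable variable.
\end{thm}

\subsection{Discussions}

\begin{enumerate}
\item The contribution of this paper lies in the necessity statements. Sufficiency in Model I is essentially due to \cite{PM} and \cite{AH}, and sufficiency in Model II under finite variance is due to \cite{JYY}. We include a short proof of sufficiency which covers all cases.

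\item Theorem \ref{thm1} also describes the passage from fixed roots to mildly-explosive ones. Let $\xi(z)=\sum_{l\ge1}z^{-l}V_l$ for $z>1$, and let $\xi'(z)$ be an independent copy. Anderson's limit at the fixed root $\theta$ is $\xi'(\theta)/\xi(\theta)$. Only Lemma \ref{lem-red} below uses the condition $k_n\log n=o(n)$. So our proof shows that, under (C1), Anderson's laws converge as $\theta\downarrow1$ if and only if $V$ is strictly attracted to some $S$.

\item The proofs start by passing to infinitely divisible subsequential limits, as in \cite{KM}. In Model I the sign of the ratio then shows that a certain L\'evy process is positive with a probability that does not depend on time. This is the exact form of Spitzer's condition \cite{Spitzer,Doney}. It does not imply stability, since it holds for all symmetric processes. However, the geometric weights make the real part of the characteristic exponent monotone. We show that the condition then allows one to rotate a contour onto the real axis, as Zolotarev \cite{Zol} does for stable laws. The problem becomes one about a monotone real function, and that problem can be solved.

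\item In Model II the two terms of the ratio are dependent, and we use the logarithmic potential of the limit law instead. Fourier inversion of linear combinations is a familiar way to treat ratios of integrals against subordinators, see \cite{RLP}. What is specific to Model II is the role of the point $1$. A large early shock moves both terms by almost the same amount, so it pushes their ratio towards $1$. Heavy tails therefore leave a singularity of the limit law at this point.

\item We do not know whether the symmetry assumption in part (2) of Theorem \ref{thm3} can be removed. The cases of equal roots and of roots with opposite signs, which also appear in \cite{JYY}, are not treated here.
\end{enumerate}

\section{Examples}\label{sec3}

\noindent(a) Let $P(V=j)=P(V=-j)$ be proportional to $j^{-3}$, $j\ge1$. The variance is infinite, but (\ref{DAN}) holds. So the limit is Cauchy in both models.

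\vskip5pt

\noindent(b) Let $P(|V|>x)=x^{-1/2}$ for $x\ge1$, and choose the signs so that $P(V>x)/P(|V|>x)$ has no limit as $x\to\infty$. Then $V$ is not strictly attracted to any $S$. By Theorem \ref{thm1}, $T_n$ has no limit law in Model I, although $|V|$ has an exact Pareto distribution.

\vskip5pt

\noindent(c) Fix $\alpha\in(0,2)$, and let $V$ be symmetric with $P(|V|=2^{j/\alpha})=2^{-j}$, $j\ge1$. Again $V$ is not strictly attracted to any $S$. For $k_n=n^a$ there is therefore no limit in Model I and no continuous limit in Model II.

Now take $k_n=2^{\lfloor a\log_2n\rfloor}$, and let $\varphi$ be the characteristic function of $V$. Then $k_n(1-\varphi(uk_n^{-1/\alpha}))$ increases to
\[
\sum_{j\in\mathbb Z}2^{-j}\big(1-\cos(2^{j/\alpha}u)\big)\le C|u|^\alpha .
\]
The proofs of Lemmas \ref{lem-red} and \ref{lem-suf} show that $T_n$ does converge in Model I. Hence the condition $k_{n+1}/k_n\to1$ cannot be dropped from Theorem \ref{thm1}.

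\section{Proofs of main results}\label{sec4}

\subsection{Some preliminary lemmas}
We write $\varphi$ for the characteristic function of $V$, and $c,C$ for positive constants which may change from line to line. Put
\[
A_n=\xi(\theta_n),\qquad
B_n=\begin{cases}\xi'(\theta_n)&\text{in Model I},\\ \xi(\rho_n)&\text{in Model II},\end{cases}
\qquad R_n=\frac{B_n}{A_n}.
\]

\begin{lem}\label{lem-red}
In both models there are random variables $\tilde R_n$, distributed as $R_n$, such that $T_n-\tilde R_n\to0$ in probability.
\end{lem}

A {\it L\'evy exponent} is a continuous function $\psi$ with $\psi(0)=0$ such that $e^{-\psi}$ is an infinitely divisible characteristic function. Exponents are given the topology of locally uniform convergence. With an exponent $\psi$ we associate, when it exists, a pair $(Y,Z)$ as follows. In Model II,
\begin{equation}\label{pair}
Ee^{i(uY+vZ)}=\lim_{s\to\infty}\exp\Big(-\int_0^s\psi\big(ue^{-\gamma_1x}+ve^{-\gamma_2x}\big)\,dx\Big).
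\end{equation}
In Model I, $Y$ is defined by (\ref{pair}) with $v=0$, and $Z$ is an independent copy of $Y$.

\begin{lem}\label{lem-suf}
If $V$ is strictly attracted to $S$, then $R_n\law Z/Y$, where $(Y,Z)$ is associated with the exponent of $S$.
\end{lem}

The next lemma turns convergence of $R_n$ into an exact property of a family of exponents. For an exponent $\psi$ put
\[
N(u)=N_\psi(u)=\sup_{0\le v\le u}|\psi(v)|.
\]

\begin{lem}\label{lem-comp}
Suppose that $R_n\law R$, and in Model II suppose that the law of $R$ is continuous. Then there are $b_n\to\infty$ such that the sequence
\[
\psi_n(u)=k_n\big(1-\varphi(u/b_n)\big)
\]
is relatively compact. Let $\cA$ be the set of its limit points, and let $\cC=\{t\psi(a\,\cdot):\psi\in\cA,\ t>0,\ a>0\}$.
\vskip3pt
\noindent(1) We have $0\notin\cA$, and $b_{n+1}/b_n$ stays in a compact subset of $(0,\infty)$.
\vskip3pt
\noindent(2) For every $\psi\in\cC$ the pair $(Y,Z)$ exists, $P(Y=0)=0$, and $Z/Y$ is distributed as $R$.
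\vskip3pt
\noindent(3) If $R$ is not constant, then $\cK=\{\psi\in\cC:N_\psi(1)=1\}$ is compact. Moreover, there is $\eta\in(0,1]$ such that, for all $\psi\in\cC$ and $u,v>0$,
\begin{equation}\label{star}
\Re\psi(u)\ge cN(u),\qquad c\min(v^\eta,v^2)\le\frac{N(uv)}{N(u)}\le C\max(v^\eta,v^2).
\end{equation}
\end{lem}

We now come to the rigidity results. The first lemma serves Model I. We write $\mathbf e$ for a standard exponential variable.

\begin{lem}\label{lem-rot}
Let $\psi$ be a non-zero exponent satisfying (\ref{star}). Put $\Psi(u)=\int_0^u\psi(v)\,dv/v$, and let $Y_t$ have the characteristic function $e^{-t\Psi}$. Suppose that $P(Y_t>0)=\frac12+\frac\kappa\pi$ for all $t>0$. Then there is a continuous, strictly monotone function $h:(0,\infty)\to(0,\infty)$ such that, for all $t>0$ and $\tau\in\mathbb R$,
\begin{equation}\label{rot}
\Gamma(1+i\tau)\cosh(\pi\tau/2)\,E|Y_t|^{-i\tau}=\cosh(\kappa\tau)\,E\,h(\mathbf e/t)^{i\tau}.
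\end{equation}
If moreover $h(x)=h(1)x^\beta$, then $\psi$ has the form (\ref{stable}) with $\alpha=1/\beta$.
\end{lem}

\begin{pro}\label{pro1}
In the setting of Lemma \ref{lem-comp} for Model I, suppose that $R$ is not constant. Then every $\psi\in\cC$ has the form (\ref{stable}), and (\ref{family}) holds. In particular, $\alpha$ and $|\kappa|$ are the same for all $\psi\in\cC$.
\end{pro}

For Model II put $\Delta=\gamma_1-\gamma_2$. With either choice of sign, define for real $s$ and $\sigma$
\begin{gather*}
F(s)=e^{-\gamma_2s}\mp e^{-\gamma_1s},\qquad
\Psi_\sigma(u)=\int_\sigma^\infty\psi(uF(s))\,ds,\\
\Lambda(\sigma)=E\log\big|R\mp e^{-\Delta\sigma}\big|-\gamma_2\sigma .
\end{gather*}

\begin{lem}\label{lem-pot}
In the setting of Lemma \ref{lem-comp} for Model II, we have
\begin{equation}\label{size}
cN(u)\le\Re\Psi_\sigma(u)\le|\Psi_\sigma(u)|\le CN(u),
\end{equation}
uniformly for $\psi\in\cC$, $u>0$ and $\sigma$ in a bounded set. The function $\Lambda$ is finite and of class $C^1$. For all $\psi\in\cC$ and $t>0$,
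\begin{align}
\Lambda(\sigma)-\Lambda(0)&=\int_0^\infty\Re\big(e^{-t\Psi_0(u)}-e^{-t\Psi_\sigma(u)}\big)\frac{du}u,\label{pot0}\\
-\Lambda'(\sigma)&=t\int_0^\infty\Re\big(\psi(uF(\sigma))\,e^{-t\Psi_\sigma(u)}\big)\frac{du}u.\label{pot1}
\end{align}
\end{lem}

\begin{pro}\label{pro2}
In the setting of Lemma \ref{lem-comp} for Model II, suppose that $R$ has a density of class $C^3$ near $1$. Then every $\psi\in\cC$ is a positive multiple of $u^2$.
\end{pro}

\begin{pro}\label{pro3}
In the setting of Lemma \ref{lem-comp} for Model II, suppose that $V$ is symmetric. Then there is $\alpha\in(0,2]$ such that every $\psi\in\cC$ is a positive multiple of $|u|^\alpha$.
\end{pro}

\subsection{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}
By Lemma \ref{lem-red} we may replace $T_n$ by $R_n$.

\vskip5pt

\noindent\textbf{Sufficiency.}
Apply Lemma \ref{lem-suf}. In Model I, $Y$ has the exponent $\psi/(\alpha\gamma_1)$, so it is distributed as a positive multiple of $S$. The limit is therefore $S'/S$, which is standard Cauchy when $S$ is normal.

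In Model II, $(Y,Z)$ is the pair of integrals in Theorem \ref{thm3}. If $S$ is not constant, then $Z-xY$ is a non-constant stable variable for every real $x$. Hence the law of $Z/Y$ is continuous. If $S$ is standard normal, then $(Y,Z)$ is centered Gaussian with variances $1/(2\gamma_1)$ and $1/(2\gamma_2)$ and covariance $1/(\gamma_1+\gamma_2)$. This gives the Cauchy law stated in Theorem \ref{thm2}. In that theorem it is clear that (1) implies (2).

\vskip5pt

\noindent\textbf{Necessity.}
Suppose that $R_n\law R$, with the hypotheses of the theorem in question, and apply Lemma \ref{lem-comp}. We claim that there are $\alpha\in(0,2]$ and $\vartheta\in[0,\pi/2]$ such that each $\psi\in\cA$ is, on $(0,\infty)$, a positive multiple of $e^{i\vartheta}u^\alpha$ or of $e^{-i\vartheta}u^\alpha$.

In Model II this is Proposition \ref{pro2} or Proposition \ref{pro3}, with $\vartheta=0$. In Model I it is Proposition \ref{pro1}, unless $R$ is constant. In the latter case the ratio of two independent copies of $Y$ is constant, so $Y$ is constant. Then $\Re\psi\equiv0$, that is $\psi(u)=-idu$ with $d\neq0$. The claim holds with $\alpha=1$ and $\vartheta=\pi/2$.

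By compactness, $|\psi_n(1)|$ is bounded away from $0$ and $\infty$ for large $n$, and $\psi_n(u)/\psi_n(1)\to u^\alpha$ locally uniformly on $[0,\infty)$. Since
\[
\psi_{n+1}(1)=\frac{k_{n+1}}{k_n}\,\psi_n(b_n/b_{n+1}),
\]
part (1) of Lemma \ref{lem-comp} gives $\arg\psi_{n+1}(1)-\arg\psi_n(1)\to0$. The only possible limit points of $\arg\psi_n(1)$ are $\pm\vartheta$, so this sequence converges, say to $\vartheta'$. With $b_n'=b_n|\psi_n(1)|^{1/\alpha}$ we get
\[
k_n\big(1-\varphi(u/b_n')\big)\to e^{i\vartheta'}u^\alpha,\qquad u>0 .
\]
By (C2) we can choose $n(m)\to\infty$ with $k_{n(m)}/m\to1$. Then $\varphi(u/b'_{n(m)})^m\to\exp(-e^{i\vartheta'}u^\alpha)$. Thus $V$ is strictly attracted to a variable with this characteristic function. This proves part (1) of Theorem \ref{thm1} and part (2) of Theorem \ref{thm3}.

Finally, we have $\alpha=2$ and $\vartheta=0$ under condition (2) of Theorem \ref{thm2}, by Proposition \ref{pro2}. The same is true in Model I when $R$ is standard Cauchy. Indeed, in that case $P(R>0)=1/2$ and $E|R|^{i\tau}=1/\cosh(\pi\tau/2)$, so (\ref{family}) forces $\kappa=0$ and $\alpha=2$. In both cases (\ref{DAN}) follows. \hfill$\Box$

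\section{Technical appendix and proofs}\label{sec5}

\noindent We often drop the index $n$ from $\theta_n,\rho_n,k_n$ and $b_n$. We use Esseen's concentration inequality \cite{Esseen}: if $\zeta_l$ are independent with symmetrizations $\tilde\zeta_l$, and $\sum\zeta_l$ converges almost surely, then for every $M>0$
\begin{equation}\label{esseen}
\sup_xP\Big(\Big|\sum_l\zeta_l-x\Big|\le M\Big)\le C\Big(\sum_lE\min\big(1,\tilde\zeta_l^2/M^2\big)\Big)^{-1/2},
\end{equation}
with an absolute constant $C$. Since $V$ is not constant, this shows that $A_n$ has no atoms and that $|A_n|\to\infty$ in probability.

\vskip5pt

\noindent\textbf{Proof of Lemma \ref{lem-red}.}
With probability tending to one, $|\xi(\theta)|\ge1$ and $|V_l|\le(n+l)^{2/p}$ for all $l\geq 1$. We work on this event. On it, for $z=\theta$ and, in Model II, for $z=\rho$,
\[
\xi(z)=O(n^C),\qquad \sum_{l\le j}z^{j-l}V_l=z^j\xi(z)+O(n^C),\quad 0\le j\le n .
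\]
By (C2), the quantities $\theta^{-n/2}$ and, in Model II, $\rho^{-n}$ and $(\rho/\theta)^n$ tend to zero faster than any power of $n$.

In Model I put $\eta_n=\sum_{l=1}^n\theta^{-l}V_{n+1-l}$. Then
\[
\sum_{j=1}^nX_{j-1,n}^2=\frac{\theta^{2n}\xi(\theta)^2}{\theta^2-1}+O(n^C\theta^n),\qquad
\sum_{j=1}^nX_{j-1,n}V_j=\theta^n\xi(\theta)\eta_n+O(n^C).
\]
Hence $T_n=\eta_n/\xi(\theta)+o(1)$. The terms with $l\le n/2$ in $\xi(\theta)$ and in $\eta_n$ involve disjoint sets of noise variables. Replace the remaining terms of each sum by the terms with $l>n/2$ of an independent copy of $\xi(\theta)$. With probability tending to one, this changes each sum by $O(n^C\theta^{-n/2})$. The new ratio is distributed as $R_n$.

In Model II we have $X_{j-1,n}=(\theta-\rho)^{-1}\sum_{l<j}(\theta^{j-l}-\rho^{j-l})V_l$. Therefore
\[
X_{j-1,n}=\frac{\theta^j\xi(\theta)}{\theta-\rho}+O(n^C\rho^j),\qquad
\varepsilon_{j,n}=\rho^j\xi(\rho)+O(n^C).
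\]
Summing over $j$, we obtain
\begin{align*}
\sum_{j=1}^nX_{j-1,n}^2&=\frac{\xi(\theta)^2\theta^{2n+2}}{(\theta-\rho)^2(\theta^2-1)}+O(n^C\theta^n\rho^n),\\
\sum_{j=1}^nX_{j-1,n}\varepsilon_{j,n}&=\frac{\xi(\theta)\xi(\rho)(\theta\rho)^{n+1}}{(\theta-\rho)(\theta\rho-1)}+O\big(n^C(\theta^n+\rho^{2n})\big).
\end{align*}
The quotient of the second sum by the first is $\hat\theta_n-\theta$. Thus $T_n=R_n+o(1)$. \hfill$\Box$

\vskip5pt

\noindent\textbf{Proof of Lemma \ref{lem-suf}.}
Strict attraction gives $m(1-\varphi(u/c_m))\to\psi(u)$ locally uniformly, together with $c_m\to\infty$ and $c_{m+1}/c_m\to1$. Hence $|1-\varphi|$ is regularly varying at $0$ with index $\alpha$. Put $b=c_{\lfloor k\rfloor}$ and $\psi_n(u)=k(1-\varphi(u/b))$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, on each bounded interval we have $|\psi_n(u)|\le C|u|^{\alpha/2}$ for large $n$. In Model II the characteristic function of $(A_n,B_n)/b$ is
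\[
\prod_{l\ge1}\Big(1-\frac1k\,\psi_n\big(u\theta^{-l}+v\rho^{-l}\big)\Big),
\]
and by dominated convergence it tends to (\ref{pair}). In Model I use this with $v=0$, and independence. Since $P(Y=0)=0$, the continuous mapping theorem completes the proof. \hfill$\Box$

\vskip5pt

\noindent\textbf{Proof of Lemma \ref{lem-comp}.}
Choose $b_n$ with $P(|A_n|\le b_n)=3/4$. Then $b_n\to\infty$.

\vskip3pt
\noindent{\it Step 1: relative compactness.}
Let $m(y)=y^2$ for $|y|\le1$ and $m(y)=1+\log|y|$ for $|y|>1$. Then
\[
\sum_{l\ge1}\min(1,\theta^{-2l}y^2)\ge c\,k\,m(y).
\]
So (\ref{esseen}) with $M=b$ yields $kE\,m(\tilde V/b)\le C$. In particular $k/b^2\le C$, since $V$ is not constant. For a median $\mu$ of $V$ we have $P(|V-\mu|>x)\le2P(|\tilde V|>x)$, and also $m(y+y')\le4m(y)+4m(y')$. It follows that the measures $\Pi_n=kP(V/b\in\cdot)$ satisfy $\int m\,d\Pi_n\le C$. Write
\[
\psi_n(u)=-id_nu+\int\big(1-e^{iuy}+iuyI_{\{|y|\le1\}}\big)\Pi_n(dy),\qquad d_n=\int_{|y|\le1}y\,\Pi_n(dy).
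\]
The integral terms are locally bounded and equicontinuous, because $m(y)\to\infty$ as $|y|\to\infty$. It remains to bound $d_n$.

For $s>0$ and $j=\lfloor sk\rfloor$ we have
\begin{equation}\label{split}
\frac{A_n}b=D_n+\theta^{-j}\frac{A_n^*}b,\qquad D_n=\frac1b\sum_{l\le j}\theta^{-l}V_l,
\end{equation}
where $A_n^*$ is a copy of $A_n$ independent of $D_n$. Hence $P(|D_n|\le2)\ge1/2$. Suppose that $d_n\to\pm\infty$ along a subsequence. Then $\psi_n(u/|d_n|)\to\mp iu$ locally uniformly, so $D_n/|d_n|$ converges in probability to the non-zero constant $\pm\int_0^se^{-\gamma_1x}dx$. This is a contradiction. Thus $(\psi_n)$ is relatively compact, and its limit points are L\'evy exponents.

In Model II there is the companion of (\ref{split}),
\[
\frac{B_n}b=D_n'+\rho^{-j}\frac{B_n^*}b,\qquad D_n'=\frac1b\sum_{l\le j}\rho^{-l}V_l .
\]
Along any subsequence on which $\psi_n\to\psi$, the characteristic function of $(D_n,D_n')$ tends to the exponential in (\ref{pair}) with the given $s$. In Model I the same holds for $D_n$, with $v=0$. In particular these variables are tight.

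\vskip3pt
\noindent{\it Step 2: $(A_n,B_n)/b$ is tight.}
In Model I, independence gives $\frac34P(|B_n|>Mb)\le P(|R_n|>M)$, which suffices.

In Model II fix $\epsilon>0$. Choose $\delta\in(0,1)$ with $P(\delta\le|R_n|\le1/\delta)\ge1-\epsilon$ for large $n$. Next choose $s$ with $e^{-\Delta s}<\delta^2/8$, and then $M$ with $P(|D_n|+|D_n'|\le M)\ge1-\epsilon$. Suppose that $|A_n|/b\ge2M/\delta$, $|R_n|\le1/\delta$ and $|D_n|+|D_n'|\le M$. Then, for large $n$,
\[
\Big|\frac{B_n^*}{A_n^*}\Big|=\Big(\frac\rho\theta\Big)^j\,\frac{|B_n/b-D_n'|}{|A_n/b-D_n|}\le\Big(\frac\rho\theta\Big)^j\frac4\delta<\delta .
\]
Since $B_n^*/A_n^*$ is distributed as $R_n$, we get $P(|A_n|/b\ge2M/\delta)\le3\epsilon$. Hence $A_n/b$ is tight, and so is $B_n/b=R_nA_n/b$.

\vskip3pt
\noindent{\it Step 3: parts (1) and (2).}
Let $\psi_n\to\psi$ along a subsequence. Pass to the limit in (\ref{split}) and its companion, and then let $s\to\infty$. This shows that $(A_n,B_n)/b$ converges to the pair $(Y,Z)$ associated with $\psi$. We have $P(|Y|\ge1)\ge1/4$, so $\psi\ne0$. By (\ref{split}), $Y$ is self-decomposable. It is therefore constant or absolutely continuous \cite[Theorem 27.13]{Sato}. In both cases $P(Y=0)=0$, and $Z/Y$ is distributed as $R$.

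Let $n,n'\to\infty$ with $k_{n'}/k_n\to t\in(0,\infty)$. We have
\[
\psi_{n'}(u)=\frac{k_{n'}}{k_n}\,\psi_n(ub_n/b_{n'}).
\]
If $b_n/b_{n'}\to0$, then $\psi_{n'}\to0$ by equicontinuity, which is impossible. By symmetry, $b_n/b_{n'}\to\infty$ is impossible too. Taking $n'=n+1$ proves part (1). By (C2), such indices $n'$ exist for every $t>0$. Consequently,
\begin{equation}\label{inv}
\text{for all }\psi\in\cA\text{ and }t>0\text{ there is }a>0\text{ with }t\psi(a\,\cdot)\in\cA .
\end{equation}
So every member of $\cC$ has the form $\psi(v\,\cdot)$ with $\psi\in\cA$ and $v>0$. Replacing $\psi$ by $\psi(v\,\cdot)$ multiplies $(Y,Z)$ by $v$. This proves part (2).

\vskip3pt
\noindent{\it Step 4: part (3).}
If $\Re\psi\equiv0$, then $(Y,Z)$ is constant, and so is $R$. Hence no member of $\cA$ has identically vanishing real part. It follows that $\Re\psi$ is unbounded for each $\psi\in\cA$. Otherwise, letting $t\to0$ in (\ref{inv}) and using the compactness of $\cA$, we would obtain such a member. If $\Re\psi$ had a zero $u\neq0$, it would be periodic and hence bounded. So $\Re\psi(u)>0$ for $u\ne0$.

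By the compactness of $\cA$, we have $N_\psi(v)\to0$ as $v\to0$ and $N_\psi(v)\to\infty$ as $v\to\infty$, uniformly in $\psi\in\cA$. Therefore $\{(\psi,v)\in\cA\times(0,\infty):N_\psi(v)=1\}$ is compact. Its image under $(\psi,v)\mapsto\psi(v\,\cdot)$ is $\cK$, so $\cK$ is compact.

For $\psi\in\cC$ and $u>0$ the exponent $\psi(u\,\cdot)/N(u)$ belongs to $\cK$. By compactness, $\Re\psi(u)\ge cN(u)$, and there is a fixed $\delta\in(0,1)$ with $N(\delta u)\le N(u)/2$. Also $N(ju)\le j^2N(u)$ for integers $j\ge1$, since $|\psi|^{1/2}$ is subadditive. These bounds give (\ref{star}). \hfill$\Box$

\vskip5pt

\noindent\textbf{Proof of Lemma \ref{lem-rot}.}
By (\ref{star}), the four quantities $\Re\psi(u)$, $|\psi(u)|$, $\Re\Psi(u)$ and $|\Psi(u)|$ are comparable to $N(u)$. Thus $\Phi_t=e^{-t\Psi}$ decays faster than any power, and $Y_t$ has a bounded density. Since $\Psi'(u)=\psi(u)/u$, the curve $\cG=\{\Psi(u):u>0\}$ is a graph
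\[
\cG=\{x+ig(x):x>0\},
\]
where $g$ is of class $C^1$, $g'$ is bounded and $g(0+)=0$. We orient $\cG$ by increasing $u$. For $\zeta=\Psi(u)$ put $w(\zeta)=\log u$. Then
\begin{equation}\label{w}
|dw/d\zeta|\le C/|\zeta|,\qquad |w(\zeta)|\le C(1+|\log|\zeta||).
\end{equation}

The inversion formula gives $\int_0^\infty\Im e^{-t\Psi(u)}du/u=\kappa$ for all $t>0$. We have $|\Im e^{-t\Psi}|\le t|\Psi|e^{-t\Re\Psi}$, so we may take the Laplace transform in $t$ under the integral. This yields
\begin{equation}\label{spitzer}
\int_\cG\Im\frac1{\zeta+q}\,dw=\frac\kappa q,\qquad q>0 .
\end{equation}

We shall show that, for a suitable $h$,
\begin{equation}\label{turn}
-\int_0^\infty u^{i\tau}\Phi_t'(u)\,du=e^{-\kappa\tau}E\,h(\mathbf e/t)^{i\tau}.
\end{equation}
If $g\equiv0$, then $\kappa=0$, and (\ref{turn}) holds with $h=\Psi^{-1}$ by a change of variable. The last assertion of the lemma is clear in this case.

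Suppose now that $g\not\equiv0$. Replacing $Y_t$ by $-Y_t$ conjugates $\psi$, changes the sign of $\kappa$ and does not affect the assertions of the lemma. So we may assume that $g>0$ somewhere. Let $(x_1,x_2)$ be a maximal interval on which $g>0$, and put
\[
\Omega=\{x+iy:x_1<x<x_2,\ 0<y<g(x)\}.
\]

\vskip3pt
\noindent{\it Step 1: a Cauchy integral.}
For $z\notin\cG\cup\{0\}$ define
\[
J(z)=\frac1{2\pi i}\int_\cG w(\zeta)\Big(\frac1{\zeta-z}-\frac1{\zeta+1}\Big)d\zeta .
\]
The curve is $C^1$ and the density $w$ is locally Lipschitz. By the Sokhotski--Plemelj theorem \cite[Chapter 2]{Musk}, $J$ extends continuously to $\cG$ from each side, and the value from above minus the value from below equals $w$. We also have
\begin{equation}\label{growth}
|J(z)|\le C(1+|\log|z||)^2\qquad\text{for }z\in\Omega\text{ or }\bar z\in\Omega .
\end{equation}
To see this, let $x=\Re z$ and note that $|z|\le Cx$. Where $\Re\zeta\notin[x/2,2x]$, we have $|\zeta-z|\ge c(|\zeta|+|z|)$, and (\ref{w}) gives the bound. On the remaining arc the term with $1/(\zeta+1)$ contributes $O(1+|\log|z||)$. For the other term put $\zeta_0=x+ig(x)$. Then $|w(\zeta)-w(\zeta_0)|\le C|\zeta-z|/x$. Moreover, the integral of $d\zeta/(\zeta-z)$ over the arc is bounded, since the arc misses a vertical ray from $z$ and its endpoints are at distance comparable to $x$ from $z$. This proves (\ref{growth}).

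For $q>0$, integration by parts and (\ref{spitzer}) give
\[
2\Re J(-q)=-\frac1\pi\int_\cG\Im\log\frac{\zeta+q}{\zeta+1}\,dw
=-\frac1\pi\int_1^q\frac\kappa y\,dy=-\frac\kappa\pi\log q .
\]
Consider, with the principal branch of the logarithm,
\[
W(z)=-J(z)-\overline{J(\bar z)}-\frac\kappa\pi\log(-z).
\]
This function is analytic on $\Omega$ and on the connected open set
\[
O=\mathbb C\setminus\{x+iy:x\ge0,\ |y|\le|g(x)|\}.
\]
It vanishes on the negative axis. Therefore it vanishes on $O$.

\vskip3pt
\noindent{\it Step 2: the function $W$ on $\Omega$.}
If $z\in\Omega$, then both $z$ and $\bar z$ lie below $\cG$. So the restriction of $W$ to $\Omega$ extends continuously to $\overline\Omega\setminus\{0\}$. Since $W=0$ on $O$, the jump relation shows that $W=w$ on the upper boundary of $\Omega$. On the lower boundary $J(x)+\overline{J(x)}$ is real and $\log(-z)$ tends to $\log x-i\pi$. Hence $\Im W=\kappa$ there.

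On $\Omega$ we have $\Re(z+1/z)\ge c(|z|+1/|z|)$. In view of (\ref{growth}), the maximum principle applies to $\pm\Im W-\epsilon\Re(z+1/z)$ for each $\epsilon>0$. It follows that $\Im W$ lies between $0$ and $\kappa$ throughout $\Omega$. If $\kappa=0$, then $W$ is constant, which contradicts $W=w$ on the upper boundary. So $\kappa\ne0$.

If $x_1>0$ or $x_2<\infty$, the two parts of the boundary meet at a point where $\Im W$ is continuous, and this would force $\kappa=0$. Therefore $(x_1,x_2)=(0,\infty)$, and $\Omega$ is the whole region between the positive axis and $\cG$.

Write $W(x)=\log h(x)+i\kappa$ for $x>0$. By reflection, $W$ is analytic across the positive axis. The non-constant harmonic function $\Im W$ attains an extreme value at every point of this axis. By Hopf's lemma its normal derivative, which equals $(\log h)'$, never vanishes there. So $h$ is strictly monotone.

Since $\Im W$ is bounded, $e^{i\tau W}$ is bounded on $\Omega$. Cauchy's theorem gives
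\[
\int_\cG e^{i\tau w(\zeta)}te^{-t\zeta}d\zeta=\int_0^\infty e^{i\tau W(x)}te^{-tx}dx,
\]
which is (\ref{turn}).

If $h(x)=h(1)x^\beta$, then $W(z)=\log h(1)+\beta\log z+i\kappa$ on $\Omega$. Evaluating this on $\cG$, we find $\Psi(u)=ce^{-i\kappa/\beta}u^{1/\beta}$. Hence $\psi(u)=u\Psi'(u)$ has the form (\ref{stable}). The range $0<1/\beta\le2$ follows from (\ref{star}).

\vskip3pt
\noindent{\it Step 3: the Mellin transform.}
Conjugate (\ref{turn}), replace $\tau$ by $-\tau$, and average the result with (\ref{turn}). This gives
\[
-\int_0^\infty u^{i\tau}\Re\Phi_t'(u)\,du=\cosh(\kappa\tau)\,E\,h(\mathbf e/t)^{i\tau}.
\]
For $0<s<1$ we have $\int_0^\infty u^{s-1}\cos(uy)\,du=\Gamma(s)\cos(\pi s/2)|y|^{-s}$, and the partial integrals are $O(|y|^{-s})$. Taking expectations and integrating by parts, we get
\[
-\int_0^\infty u^s\,\Re\Phi_t'(u)\,du=\Gamma(1+s)\cos(\pi s/2)\,E|Y_t|^{-s}.
\]
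Both sides are analytic for $0<\Re s<1$ and continuous up to $\Re s=0$. Setting $s=i\tau$ proves (\ref{rot}). \hfill$\Box$

\vskip5pt

\noindent\textbf{Proof of Proposition \ref{pro1}.}
Let $\psi\in\cC$, and define $Y_t$ as in Lemma \ref{lem-rot}. The variable $Y$ associated with $t\gamma_1\psi\in\cC$ is $Y_t$. So the ratio of two independent copies of $Y_t$ is distributed as $R$ for every $t>0$. With $p_t=P(Y_t>0)$ this gives
\[
P(R>0)=p_t^2+(1-p_t)^2=\tfrac12+2\big(p_t-\tfrac12\big)^2 .
\]
Since $p_t$ is continuous in $t$, it is constant. Thus Lemma \ref{lem-rot} applies, and the first formula in (\ref{family}) holds.

Take squared moduli in (\ref{rot}), and let $\mathbf e'$ be an independent copy of $\mathbf e$. We obtain
\begin{equation}\label{mod}
\frac{|\Gamma(1+i\tau)|^2\cosh^2(\pi\tau/2)}{\cosh^2(\kappa\tau)}\,E|R|^{i\tau}
=E\Big(\frac{h(\mathbf e/t)}{h(\mathbf e'/t)}\Big)^{i\tau}
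=\int_0^\infty t^2ye^{-ty}G_\tau(y)\,dy,
\end{equation}
where
\[
G_\tau(y)=\int_0^1\Big(\frac{h(vy)}{h((1-v)y)}\Big)^{i\tau}dv .
\]
Here we used that $\mathbf e/(\mathbf e+\mathbf e')$ is uniform and independent of $\mathbf e+\mathbf e'$.

The left side of (\ref{mod}) does not depend on $t$, and $G_\tau$ is bounded and continuous. By the uniqueness of Laplace transforms, $G_\tau$ is constant for each $\tau$. In other words, the law of $h(vy)/h((1-v)y)$, with $v$ uniform on $(0,1)$, does not depend on $y$. This expression is continuous and strictly monotone in $v$, in the same direction for all $y$. It is therefore determined by its law, and so it does not depend on $y$ for any $v$.

Hence $h(ax)/h(x)$ depends only on $a$, and $h(x)=h(1)x^\beta$ for some $\beta\ne0$. By Lemma \ref{lem-rot}, $\psi$ has the form (\ref{stable}) with $\alpha=1/\beta$. The right side of (\ref{mod}) now equals $|\Gamma(1+i\tau/\alpha)|^2$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, we get the second formula in (\ref{family}). The function $y/\sinh y$ is strictly decreasing for $y>0$, so this formula determines $\alpha$. \hfill$\Box$

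\vskip5pt

\noindent\textbf{Proof of Lemma \ref{lem-pot}.}
The bounds (\ref{size}) follow from (\ref{star}), from $\psi(-u)=\overline{\psi(u)}$, and from the exponential decay of $F$. Let $(Y_t,Z_t)$ be associated with $t\psi$. Since
\[
F(s+\sigma)=e^{-\gamma_2\sigma}\big(e^{-\gamma_2s}\mp e^{-\Delta\sigma}e^{-\gamma_1s}\big),
\]
the variable $H_\sigma=e^{-\gamma_2\sigma}(Z_t\mp e^{-\Delta\sigma}Y_t)$ has the characteristic function $e^{-t\Psi_\sigma}$. By (\ref{size}) and (\ref{star}), it has a bounded density and a finite moment of some positive order. The same is true of $Y_t$. So the logarithms below are integrable, and
\[
E\log|H_\sigma|=\Lambda(\sigma)+E\log|Y_t| .
\]
Now use Frullani's formula $\log|y/y'|=\int_0^\infty(\cos uy'-\cos uy)\,du/u$, whose partial integrals are bounded by $C+|\log|y/y'||$. Taking expectations gives (\ref{pot0}). We have $\partial_\sigma\Psi_\sigma(u)=-\psi(uF(\sigma))$, and (\ref{size}) allows differentiation under the integral. This gives (\ref{pot1}) and the continuity of $\Lambda'$. \hfill$\Box$

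\vskip5pt

\noindent\textbf{Proof of Proposition \ref{pro2}.}
It suffices to consider $\psi\in\cK$. Write $r=\Re\psi$, and let $\Pi$ be the L\'evy measure of $\psi$. We use Lemma \ref{lem-pot} with $F(s)=e^{-\gamma_2s}-e^{-\gamma_1s}$, so that $F(0)=0$ and $F'(0)=\Delta>0$. Let $\sigma(\epsilon)$ be the local inverse of $F$ at $0$, and put $a(\epsilon)=-\Lambda'(\sigma(\epsilon))$. By (\ref{pot1}), for all $t>0$ and small $|\epsilon|$,
\begin{equation}\label{a}
a(\epsilon)=t\int_0^\infty\Re\big(\psi(\epsilon u)\,e^{-t\Psi_{\sigma(\epsilon)}(u)}\big)\frac{du}u .
\end{equation}
In particular $a(0)=0$.

The hypothesis on $R$ implies that $E\log|R-x|$ is of class $C^3$ near $x=1$. Indeed, it is the sum of a smooth function and of the convolution of $\log|\cdot|$ with a compactly supported $C^3$ function. Hence $a$ is of class $C^2$ near $0$, and with $a_2=a''(0)$,
\begin{equation}\label{even}
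a(\epsilon)+a(-\epsilon)=a_2\epsilon^2+o(\epsilon^2).
\end{equation}
From the definition of $\Psi_\sigma$ we also have, for small $\epsilon>0$,
\begin{equation}\label{close}
|\Psi_{\sigma(\pm\epsilon)}(u)-\Psi_0(u)|\le C\epsilon N(\epsilon u).
\end{equation}

\vskip3pt
\noindent{\it Step 1: $\log N(M)/\log M\to2$ as $M\to\infty$.}
Integrate (\ref{a}) with respect to $dt/t$ over $[1/N(M),1]$. With $\sigma=\sigma(\pm\epsilon)$, we get
\[
a(\pm\epsilon)\log N(M)=\int_0^\infty\Re\Big(\frac{\psi(\pm\epsilon u)}{\Psi_\sigma(u)}
\big(e^{-\Psi_\sigma(u)/N(M)}-e^{-\Psi_\sigma(u)}\big)\Big)\frac{du}u .
\]
By (\ref{star}) and (\ref{size}), the quotient $\psi(\pm\epsilon u)/\Psi_\sigma(u)$ is bounded. Also, the norm of $e^{-\Psi_\sigma/N(M)}-I_{(0,M]}$ in $L^1(du/u)$ is bounded uniformly in $M\geq1$. Hence
\[
a(\pm\epsilon)\log N(M)=\int_1^M\Re\frac{\psi(\pm\epsilon u)}{\Psi_{\sigma(\pm\epsilon)}(u)}\,\frac{du}u+O(1).
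\]
By (\ref{close}), the sum of the two integrands is
\[
2r(\epsilon u)\Re\frac1{\Psi_0(u)}+O\Big(\epsilon\,\frac{N(\epsilon u)^2}{N(u)^2}\Big)\ \ge\ c\,\frac{N(\epsilon u)}{N(u)},
\]
provided that $\epsilon$ is small. Using (\ref{even}) and $N(M)\le CM^2$, we conclude that
\[
\limsup_{M\to\infty}\frac1{\log M}\int_1^M\frac{N(\epsilon u)}{N(u)}\frac{du}u\le C\epsilon^2,
\]
with $C$ independent of $\epsilon$. On the other hand, for fixed $\epsilon$,
\[
\int_1^M\log\frac{N(\epsilon u)}{N(u)}\frac{du}u=-\log(1/\epsilon)\log N(M)+O(1).
\]
Jensen's inequality now gives
\[
\liminf_{M\to\infty}\frac{\log N(M)}{\log M}\ge2-\frac{\log C}{\log(1/\epsilon)} .
\]
Letting $\epsilon\to0$ and recalling that $N(M)\le CM^2$ completes this step.

\vskip3pt
\noindent{\it Step 2: a Gaussian limit point.}
The L\'evy--Khintchine formula gives
\begin{equation}\label{four}
4r(u)-r(2u)=2\int(1-\cos uy)^2\,\Pi(dy)\ge0 .
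\end{equation}
Since $r$ is comparable to $N$, Step 1 shows that
\[
\int_1^M\log\frac{4r(u)}{r(2u)}\frac{du}u=\log4\cdot\log M-\log2\cdot\log N(M)+O(1)=o(\log M).
\]
The integrand is nonnegative, so there are $M_j\to\infty$ such that its integral over $[M_j,2M_j]$ tends to zero. Passing to a subsequence, we may assume that
\[
\chi_j=\frac{\psi(M_j\,\cdot)}{N(M_j)}\longrightarrow\chi_*\in\cK .
\]
For $\chi_*$ the left side of (\ref{four}) vanishes on $[1,2]$, so its L\'evy measure is zero. By (\ref{star}) it has no drift. Thus $\chi_*(u)=u^2$.

\vskip3pt
\noindent{\it Step 3: $\Pi=0$.}
For $\chi\in\cK$ let $K_\chi=\Re e^{-\Psi_0}$, where $\Psi_0$ is formed from $\chi$. Apply (\ref{a}) to $\chi$ with $t=1$, and use (\ref{even}), (\ref{close}) and (\ref{star}). As $\epsilon\downarrow0$, we get
\begin{equation}\label{kernel}
2\int_0^\infty\Re\chi(\epsilon u)\,K_\chi(u)\frac{du}u=a_2\epsilon^2+o(\epsilon^2)+O\big(\epsilon N_\chi(\epsilon)\big).
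\end{equation}
The kernel $K_{\chi_*}(u)=\exp(-u^2\int_0^\infty F^2)$ is positive. By dominated convergence,
\begin{equation}\label{kconv}
\int_0^\infty|K_{\chi_j}(u)-K_{\chi_*}(u)|\max(u^\eta,u^2)\frac{du}u\to0 .
\end{equation}
Together with (\ref{star}), this shows that for all large $j$ the left side of (\ref{kernel}) with $\chi=\chi_j$ is at least $cN_{\chi_j}(\epsilon)$ for every $\epsilon>0$. Hence $N_{\chi_j}(\epsilon)=O(\epsilon^2)$, and so $r(\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$. By Fatou's lemma, $\int y^2\,\Pi(dy)<\infty$.

Put
\[
s_0=\lim_{u\to0}\frac{r(u)}{u^2},\qquad s_\infty=\lim_{u\to\infty}\frac{r(u)}{u^2}.
\]
Then $r(u)\le s_0u^2$ for all $u$, and $s_0-s_\infty=\frac12\int y^2\,\Pi(dy)$. Divide (\ref{kernel}) by $\epsilon^2$ and let $\epsilon\to0$, once for $\chi_j$ and once for $\chi_*$. This gives
\[
\frac{2s_0M_j^2}{N(M_j)}\int_0^\infty uK_{\chi_j}(u)\,du=a_2=2\int_0^\infty uK_{\chi_*}(u)\,du .
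\]
By (\ref{kconv}), we deduce that $N(M_j)/M_j^2\to s_0$. But $r(M_j)/N(M_j)\to\chi_*(1)=1$, so also $N(M_j)/M_j^2\to s_\infty$. Therefore $\Pi=0$. By (\ref{star}) there is no drift, and $\psi(u)=u^2$. \hfill$\Box$

\vskip5pt

\noindent\textbf{Proof of Proposition \ref{pro3}.}
Every $\psi\in\cC$ is now real, and it is positive on $(0,\infty)$. We use Lemma \ref{lem-pot} with the decreasing function $F(s)=e^{-\gamma_2s}+e^{-\gamma_1s}$. Define $q$ by $q(F(s))=F(s)/|F'(s)|$. Since $\log F$ is convex, $q$ is decreasing. Therefore
\[
\Psi_\sigma(u)=\int_0^{uF(\sigma)}\psi(y)\,q(y/u)\,\frac{dy}y
\]
increases strictly and continuously from $0$ to $\infty$. By Fubini's theorem, (\ref{pot0}) becomes
\[
\Lambda(\sigma)-\Lambda(0)=\int_0^\infty te^{-ty}\log\frac{\Psi_0^{-1}(y)}{\Psi_\sigma^{-1}(y)}\,dy,\qquad t>0 .
\]
The logarithm is continuous, and it is bounded by (\ref{size}) and (\ref{star}). By the uniqueness of Laplace transforms it is constant. Thus
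\[
\Psi_\sigma(u)=\Psi_0\big(\lambda(\sigma)u\big),\qquad\lambda(\sigma)=e^{\Lambda(\sigma)-\Lambda(0)} .
\]

The left side is of class $C^1$ in $\sigma$, and $\Lambda'<0$ by (\ref{pot1}). Hence $\Psi_0$ is of class $C^1$ on $(0,\infty)$. Differentiating in $\sigma$, and putting $v=\lambda(\sigma)u$ and $\mu(\sigma)=F(\sigma)/\lambda(\sigma)$, we obtain
\[
\psi\big(v\mu(\sigma)\big)=-\Lambda'(\sigma)\,v\Psi_0'(v),\qquad v>0,\ \sigma\in\mathbb R .
\]
If $\mu$ were constant, then $\Lambda'$ would be constant and $F=\mu\lambda$ would be a single exponential, which it is not. So the range of $\mu$ contains an interval. It follows that $\psi(av)/\psi(v)$ does not depend on $v$ for all $a$ in some interval. The numbers $a$ with this property form a multiplicative group, so the property holds for all $a>0$. Hence $\psi(u)=c|u|^\alpha$, with $0<\alpha\le2$.

For such an exponent, $Z$ is distributed as $(\gamma_1/\gamma_2)^{1/\alpha}Y$. Therefore $E\log|R|=\alpha^{-1}\log(\gamma_1/\gamma_2)$, which shows that $\alpha$ is the same for all $\psi\in\cC$. \hfill$\Box$

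\begin{thebibliography}{99}

\bibitem{Anderson}
Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. {\it Annals of Mathematical Statistics}, {\bf30}, 676-687.

\bibitem{AH}
Aue, A. and Horv\'ath, L. (2007). A limit theorem for mildly explosive autoregression with stable errors. {\it Econometric Theory}, {\bf23}, 201-220.

\bibitem{BGT}
Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). {\it Regular Variation}. Cambridge University Press.

\bibitem{Blum}
Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

\bibitem{Breiman}
Breiman, L. (1965). On some limit theorems similar to the arc-sin law. {\it Theory of Probability and its Applications}, {\bf10}, 323-331.

\bibitem{CG}
Chistyakov, G. P. and G\"otze, F. (2004). Limit distributions of Studentized means. {\it Annals of Probability}, {\bf32}, 28-77.

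\bibitem{Doney}
Doney, R. A. (2007). {\it Fluctuation Theory for L\'evy Processes}. Lecture Notes in Mathematics 1897, Springer, Berlin.

\bibitem{Esseen}
Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf9}, 290-308.

\bibitem{Feller}
Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II (2nd edn.). Wiley, New York.

\bibitem{GGM}
Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? {\it Annals of Probability}, {\bf25}, 1514-1531.

\bibitem{JYY}
Jiang, H., Yu, M. and Yang, G. (2014). Asymptotic distributions related to mildly-explosive second order autoregressive models. arXiv:1409.8571.

\bibitem{KM}
Kevei, P. and Mason, D. M. (2012). The asymptotic distribution of randomly weighted sums and self-normalized sums. {\it Electronic Journal of Probability}, {\bf17}, no. 46.

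\bibitem{Laha}
Laha, R. G. (1958). An example of a nonnormal distribution where the quotient follows the Cauchy law. {\it Proceedings of the National Academy of Sciences of the USA}, {\bf44}, 222-223.

\bibitem{LL}
Liu, Q. and Liu, X. (2018). Limit theory for an AR(1) model with intercept and a possible infinite variance. arXiv:1802.10299.

\bibitem{LMRS}
Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. {\it Annals of Probability}, {\bf1}, 788-809.

\bibitem{Mag}
Magdalinos, T. (2012). Mildly explosive autoregression under weak and strong dependence. {\it Journal of Econometrics}, {\bf169}, 179-187.

\bibitem{Musk}
Muskhelishvili, N. I. (1953). {\it Singular Integral Equations}. Noordhoff, Groningen.

\bibitem{PM}
Phillips, P. C. B. and Magdalinos, T. (2007a). Limit theory for moderate deviations from a unit root. {\it Journal of Econometrics}, {\bf136}, 115-130.

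\bibitem{PM2}
Phillips, P. C. B. and Magdalinos, T. (2007b). Limit theory for moderate deviations from a unit root under weak dependence. In: Phillips, G. D. A. and Tzavalis, E. (Eds.), {\it The Refinement of Econometric Estimation and Test Procedures}. Cambridge University Press.

\bibitem{RLP}
Regazzini, E., Lijoi, A. and Pr\"unster, I. (2003). Distributional results for means of normalized random measures with independent increments. {\it Annals of Statistics}, {\bf31}, 560-585.

\bibitem{SW}
Sarkar, A. and Wells, M. T. (2025). Double local-to-unity: inference under nearly nonstationary volatility. arXiv:2512.06823.

\bibitem{Sato}
Sato, K. (1999). {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem{Spitzer}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\it Transactions of the American Mathematical Society}, {\bf82}, 323-339.

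\bibitem{White}
White, J. S. (1958). The limiting distribution of the serial correlation coefficient in the explosive case. {\it Annals of Mathematical Statistics}, {\bf29}, 1188-1197.

\bibitem{Zol}
Zolotarev, V. M. (1986). {\it One-dimensional Stable Distributions}. American Mathematical Society, Providence.

\end{thebibliography}
\end{document}
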